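# Precise Performance of Linear Denoisers without Gaussianity: Optimal Rates, Universality, and the Value of Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a linear denoiser fitted by least squares to $n$ artificially corrupted samples in $\mathbb R^d$, with $n$ proportional to $d$. Ghane, Akhtiamov and Hassibi (2026) computed its asymptotic generalization error for Gaussian data and a fixed number of Gaussian noise batches. We give a non-asymptotic formula for general data and corruptions, assuming fourth moments of one-dimensional marginals and a weak non-degeneracy condition. Every sample may have its own noise law, and a ridge penalty is allowed but not required. For comparable training and test covariances the relative error is $O(d^{-1/2})$. With sixth moments we obtain the optimal rate for arbitrary test covariances, in terms of an effective rank. We deduce that the Gaussian formulas are universal exactly when quadratic forms of the data concentrate; our formula remains valid when they do not. Finally, we show that two noise batches can beat the best single batch, and that batches never help if the test covariance is proportional to the square of the data covariance.

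## 1. Introduction and Related Works

A common way to learn a denoiser, used in particular in diffusion models, is to corrupt clean samples and regress the originals on the corrupted copies. For linear maps and abundant data, this yields the Wiener filter of the training noise. If the sample size is only proportional to the dimension, estimation error contributes to the leading order of the risk.

Ghane, Akhtiamov and Hassibi (2026), henceforth GAH, analyzed this regime with the Convex Gaussian Min-Max Theorem. Their Theorem 1 is a closed-form asymptotic error for Gaussian data and one noise covariance. A second theorem treats a fixed number of batches. They conjecture that Gaussianity is unnecessary, ask whether batches help, and propose the regularized overparameterized problem. We address all three questions.

For Gaussian data and one batch, the expected error also follows from classical Wishart theory (Muirhead, 1982). Kausik et al. (2023) study linear denoisers for data in a low-dimensional subspace. Yang et al. (2025) analyze least squares pooled over two populations, with bounded spectra and covariates that are linear images of independent coordinates. Louart (2021) gives resolvent equivalents for arbitrary covariance profiles. His bounds hold at a fixed distance from $[0,\infty)$ and are small when quadratic forms concentrate. Yaakoubi et al. (2026) describe strongly convex non-Gaussian risk minimization under Lipschitz concentration, in part heuristically; see also Zhang et al. (2026). Non-universal formulas for elliptical designs appear in El Karoui (2018) and Adomaityte et al. (2023). Our main theorem needs no independence of coordinates, concentration of quadratic forms, elliptical structure or penalty.

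Several ingredients are borrowed. The leave-one-out method follows Silverstein and Bai (1995) and El Karoui (2018). Our matrix equation is a population scatter equation of the type studied by Maronna (1976), and we analyze it by the monotonicity argument of Yates (1995). Our universality condition is the one Yaskov (2016) found for the Marchenko–Pastur law. Its necessity uses Jensen's inequality for leverages, as in Mourtada (2022).

## 2. Problem Setting and Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\langle A,B\rangle=\operatorname{Tr}A^TB$. The $L^q$ norm of a random vector or matrix is that of its Euclidean or Frobenius norm. All projections are orthogonal.

The training pairs $(x_i,\hat x_i)\in\mathbb R^d\times\mathbb R^d$, $i\le n$, are independent. Here $x_i$ is a clean sample with $\mathbb Ex_ix_i^T=\Sigma$, and $\hat x_i$ is its corrupted copy. For test noise of covariance $\Sigma_z$, the generalization error of $W\in\mathbb R^{d\times d}$ is
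$$\mathcal E(W)=\operatorname{Tr}\big[(W-I)^T\Sigma(W-I)\big]+\operatorname{Tr}\big[W^T\Sigma_zW\big].$$
Given $\Lambda\succeq0$, the trained denoiser is
$$W_{\rm lsq}=\arg\min_W\ \sum_{i=1}^n\|W^T\hat x_i-x_i\|^2+\operatorname{Tr}\big[W^T\Lambda W\big].$$

> What is $\mathcal E(W_{\rm lsq})$ for a general data distribution? When does it depend only on covariances? Can several noise covariances do better than one?

Let $\Gamma=\frac1n\sum_i\mathbb E\hat x_i\hat x_i^T\succ0$ be the training covariance and $T=\Sigma+\Sigma_z\ne0$ the test covariance. Define the effective rank
$$\varrho=\frac{\operatorname{Tr}(\Gamma^{-1}T)}{\|\Gamma^{-1/2}T\Gamma^{-1/2}\|}\in[1,d].$$
If $T=\Gamma$, then $\varrho=d$, however ill-conditioned $\Sigma$ is.

**Assumptions 1.** Fix $K\ge1$, $p\in\{4,6\}$ and a function $\delta:(0,1)\to(0,1)$.

1. We have $d/K\le n\le Kd$ and $\Lambda\preceq Kn\Gamma$. Moreover, $n\ge(1+1/K)d$ or $\Lambda\succeq n\Gamma/K$.
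2. For all $i$ and $a,b\in\mathbb R^d$,
$$\|a^T\hat x_i+b^Tx_i\|_{L^p}^2\le\frac Kn\sum_{j=1}^n\mathbb E(a^T\hat x_j+b^Tx_j)^2.$$
3. If $d\ge1/\delta(\epsilon)$, then for every $i$ and every projection $P$ of rank at least $\epsilon d$,
$$\mathbb P\big(\|P\Gamma^{-1/2}\hat x_i\|^2\le\delta(\epsilon)d\big)\le\epsilon.$$

**The batch model.** Our main example has $x_i=\Sigma^{1/2}g_i$. The $g_i$ are i.i.d. copies of a centered vector $g$ with identity covariance and $\|a^Tg\|_{L^p}\le L\|a\|$ for all $a$. The samples form $N\le n$ batches of sizes $n_t$. In batch $t$ we set $\hat x_i=x_i+z_i$ with independent $z_i\sim\mathcal N(0,\Sigma_t)$, and we write $\Gamma_t=\Sigma+\Sigma_t$. We require $\Sigma_t\preceq\frac Ln\sum_sn_s\Sigma_s$, which is automatic if all $n_t\ge n/L$. GAH treat Gaussian $g$, fixed $N$ and $\Lambda=0$.

Concentration of quadratic forms is measured by
$$\chi=\max_{P\text{ projection}}\frac1d\,\mathbb E\big|\|Pg\|^2-\operatorname{Tr}P\big|,\qquad \psi=\sup_{A=A^T\ne0}\frac{\operatorname{Var}(g^TAg)}{\|A\|_F^2}.$$
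We have $\chi\le\sqrt{\psi/d}$. If $g$ has independent coordinates, then $\psi=O(L^4)$.

**Lemma 1.** *In the batch model, item 2 holds with $K$ depending only on $L$. Along a sequence with $n\asymp d\to\infty$, item 3 holds if either of the following is true uniformly in $t$:*

*(i) all but $o(d)$ eigenvalues of $\Gamma^{-1}\Sigma_t$ are at least $1/L$;*

*(ii) all but $o(d)$ eigenvalues of $\Gamma^{-1}\Gamma_t$ are at least $1/L$, and $\chi\to0$.*

Case (i) asks nothing of $g$ beyond the moment bound. The eigenvalue condition in (ii) always holds for $N=1$.

**Our Main Contributions:**

- Theorem 1 determines the generalization error under Assumptions 1, with a rate that Example 1 shows to be optimal.
- Theorem 2 proves the universality conjecture of GAH when $\chi\to0$, and disproves it otherwise.
- Theorem 3 gives an exact expression for the gain or loss from using several batches.

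## 3. Main Results

Positive constants $c,C,d_0$ depend only on $K$ and $\delta$, and on $L$ in the batch model. Define deterministic matrices $M\succ0$, $\bar W$ and $V=V^T$ by
$$M=\Lambda+\sum_i\mathbb E\big[\omega_i\hat x_i\hat x_i^T\big],\qquad \omega_i=\frac1{1+\hat x_i^TM^{-1}\hat x_i},\tag{1}$$
$$\bar W=M^{-1}\sum_i\mathbb E\big[\omega_i\hat x_ix_i^T\big],\qquad r_i=x_i-\bar W^T\hat x_i,\tag{2}$$
$$MVM=\sum_i\mathbb E\Big[\omega_i^2\big(\|r_i\|^2+\hat x_i^TV\hat x_i\big)\hat x_i\hat x_i^T\Big].\tag{3}$$

**Theorem 1.** *Let Assumptions 1 hold and $d\ge d_0$. Then (1)–(3) have a unique solution. Put*
$$f=\mathcal E(\bar W)+\operatorname{Tr}(TV).$$
*There is an event $\mathcal G$ of probability at least $1-Ce^{-cd}$, on which $W_{\rm lsq}$ is unique, such that*
$$\big\|(\mathcal E(W_{\rm lsq})-f)\mathbf 1_{\mathcal G}\big\|_{L^2}\le\begin{cases}Cf\sqrt d/\varrho,&p=4,\\ Cf/\sqrt\varrho,&p=6.\end{cases}$$

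Both relative errors are $O(d^{-1/2})$ when $\varrho\asymp d$. In general the weights $\omega_i$ remain random as $d\to\infty$, and $f$ depends on more than second moments.

In the batch model, replacing every quadratic form by its mean gives the *Gaussian system*
$$\begin{gathered}M_G=\Lambda+\sum_tn_tw_t\Gamma_t,\qquad w_t=\frac1{1+\operatorname{Tr}\Gamma_tM_G^{-1}},\qquad W_G=\Big(\sum_tn_tw_t\Big)M_G^{-1}\Sigma,\\ M_GV_GM_G=\sum_tn_tw_t^2\big(\sigma_t^2+\operatorname{Tr}\Gamma_tV_G\big)\Gamma_t,\qquad f_G=\mathcal E(W_G)+\operatorname{Tr}(TV_G),\end{gathered}\tag{4}$$
where $\sigma_t^2=\mathbb E\|x_i-W_G^T\hat x_i\|^2$ for $i$ in batch $t$.

For $N=1$ and $\Lambda=0$, the solution is $M_G=(n-d)\Gamma_1$, $W_G=\Gamma_1^{-1}\Sigma$ and $V_G=\sigma_1^2M_G^{-1}$. Then $f_G$ is the expression in Theorem 1 of GAH:
$$f_1(\Sigma_1)=\Big(1+\frac{\operatorname{Tr}\Gamma_1^{-1}T}{n-d}\Big)\big(\operatorname{Tr}\Sigma-\operatorname{Tr}\Gamma_1^{-1}\Sigma^2\big)+\operatorname{Tr}\big[\Gamma_1^{-1}(\Sigma_z-\Sigma_1)\Gamma_1^{-1}\Sigma^2\big].$$
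For $N>1$ we derive (4) independently and do not match it term by term to their parametrization.

**Theorem 2.** *Consider the batch model.*

*(a) Let Assumptions 1 hold and $d\ge d_0$. Set $\varphi=\min\{\sqrt{(1+\psi)/d},\,(\chi+d^{-1/2})^{1/4}\}$. If $\varphi\sqrt{d/\varrho}\le c$, then (4) has a unique solution and*
$$|f-f_G|\le Cf\varphi\sqrt{d/\varrho}.$$

*(b) Let $n/d\to\kappa>1$, with $L$ fixed and $\limsup\chi>0$. There are a fixed $s\in(0,1)$ and projections $P=P_d$ such that $\limsup f/f_G>1$ in the model*
$$N=1,\qquad\Lambda=0,\qquad\Sigma=P+s^2(I-P),\qquad\Sigma_1=\Sigma_z=sI.$$
*This model satisfies Assumptions 1 and has $\varrho=d$.*

Combining the two theorems with Lemma 1 gives the following.

**Corollary 1.** *In the batch model let $N=1$, $\Lambda=0$ and $n/d\to\kappa>1$, with $L$ fixed.*

*(a) If $p=6$, $\psi=O(1)$ and $\varrho\to\infty$, then $\mathcal E(W_{\rm lsq})=(1+O_{\mathbb P}(\varrho^{-1/2}))f_1(\Sigma_1)$.*

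*(b) Let $p=4$. The ratio $\mathcal E(W_{\rm lsq})/f_1(\Sigma_1)$ tends to $1$ in probability for all sequences $\Sigma,\Sigma_1,\Sigma_z$ with spectra bounded away from $0$ and $\infty$ if and only if $\chi\to0$.*

Our last theorem compares batch designs through $f_G$.

**Theorem 3.** *Let $\Lambda=0$, $n>d$ and $\Sigma\succ0$. For every design $(n_t,\Sigma_t)_{t\le N}$, the system (4) has a unique solution. Put*
$$\Sigma_*=\frac{\sum_tn_tw_t\Sigma_t}{n-d},\quad \Gamma_*=\Sigma+\Sigma_*,\quad T_*=\Gamma_*^{-1/2}T\Gamma_*^{-1/2},\quad Y_*=\Gamma_*^{-1/2}\Sigma^2\Gamma_*^{-1/2}.$$
*Then*
$$f_G=f_1(\Sigma_*)+\langle T_*,\mathcal D(Y_*)\rangle,\tag{5}$$
*where $\mathcal D$ is the positive semidefinite operator on symmetric matrices defined in (20). Moreover:*

*(a) If $\Sigma+\Sigma_z$ is a multiple of $\Sigma^2$, then $f_G\ge f_1(\Sigma_*)$ for every design.*

*(b) Otherwise, for even $n$ and every $\Sigma_1\succ0$, some design with two equal batches has $f_G<f_1(\Sigma_1)$.*

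*(c) Fix $\Sigma^0,\Sigma_z^0\succ0$ such that $\Sigma^0+\Sigma_z^0$ is not a multiple of $(\Sigma^0)^2$. Let $\Sigma=\Sigma^0\otimes I_m$, $\Sigma_z=\Sigma_z^0\otimes I_m$, and let $n=\kappa d$ be even. For every sufficiently large $\kappa$ there are $\theta<1$ and $\Sigma_\pm^0\succ0$, independent of $m$, such that two equal batches with covariances $\Sigma_\pm^0\otimes I_m$ give*
$$f_G\le\theta\inf_{\Sigma_1\succeq0}f_1(\Sigma_1).$$

**Remark 1.** Part (a) covers scalar $\Sigma$ and $\Sigma_z$. The optimum that GAH compute in that case for one batch is therefore optimal over any number of batches.

## 4. Proof Technique and Sketches

For non-Gaussian data, the quadratic forms that determine the weights need not concentrate. We instead condition on one sample and use the randomness of the others. By the Efron–Stein inequality, each bilinear form of the normalized leave-one-out inverse Gram matrix has variance $O(1/n)$. This needs only fourth moments and a lower bound on the smallest eigenvalue. Each sample thus receives a weight that is, up to a small error, a deterministic function of that sample. This is (1).

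**Sketch of the proof of Theorems 1 and 2.** The eigenvalue bound has two stages. A determinant potential, in the spirit of Srivastava and Vershynin (2013), shows that most of the samples leave few small eigenvalues. The small-ball method of Koltchinskii and Mendelson (2015), applied to the remaining samples, removes these.

Next we test the normal equations against a fixed matrix, which identifies the mean $\bar W$. Testing them against a linear function of $W_{\rm lsq}-\bar W$ identifies $V$. Universality follows from the stability of (1)–(3). Complete proofs are in the appendices.

## 5. Examples

Two Gaussian examples show that the restrictions in Theorem 1 are needed. Both meet the assumptions stated by GAH, so their theorems also require some restriction on the covariances.

We use a classical fact. If $G\in\mathbb R^{n\times d}$ and $h\in\mathbb R^n$ are independent standard Gaussians and $n\ge d$, then
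$$(G^TG)^{-1}G^Th\overset{\rm law}=h'\big/\sqrt{\chi^2_{n-d+1}},\tag{6}$$
with $h'\sim\mathcal N(0,I_d)$ independent of the chi-square variable. This follows from rotation invariance and Muirhead (1982, Theorem 3.2.12).

**Example 1 (the rate is optimal).** Let $N=1$, $\Lambda=0$, $\Sigma=e_1e_1^T+\eta I$, $\Sigma_1=I$ and $\Sigma_z=sP$, where $P$ is a projection of rank $k\ge1$ with $Pe_1=0$. As $\eta\to0$ and $s\to\infty$, we have $\varrho\to k$. By (6), $\mathcal E(W_{\rm lsq})/s$ converges in law to $\chi_k^2/(2\chi^2_{n-d+1})$.

The density of $\log\chi_k^2$ is at most $C\sqrt k$. Hence, for small $\eta$ and large $s$, every deterministic prediction has relative error at least $c/\sqrt\varrho$ with probability at least $1/2$. Theorem 1 is thus sharp over the whole range of $\varrho$ if $p=6$, and for $\varrho\asymp d$ if $p=4$.

**Example 2 (item 3 cannot be dropped).** Let $n_1=n_2=d$, $\Lambda=0$, $\Sigma=I$, $\Sigma_1=\Sigma_z=sI$ and $\Sigma_2=0$. Items 1 and 2 hold and $\varrho=d$. As $s\to\infty$, the error tends to $d+\|G^{-1}X_1\|_F^2$, with independent standard Gaussian $d\times d$ matrices $G,X_1$. If $s=s_d$ grows fast enough, then
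$$\mathcal E(W_{\rm lsq})=(1+o_{\mathbb P}(1))\,d\,\xi,\qquad\xi=1+\|G^{-1}\|_F^2.$$

Suppose that $\xi/m_d\to1$ in probability for deterministic $m_d$. Given $G$, the variable $\zeta=1+\|G^{-1}h\|^2$ has mean $\xi$ and second moment at most $3\xi^2$. By (6), $\zeta/d\to1/\chi_1^2$ in law. The Paley–Zygmund inequality therefore forces $m_d=O(d)$. Markov's inequality then gives $\mathbb P(1/\chi_1^2>t)=O(1/t)$, which is false. No deterministic formula is asymptotically correct here.

## 6. Conclusion and Future Directions

Equations (1)–(3) give the error of the least-squares denoiser for general data. They reduce to the Gaussian formulas when quadratic forms concentrate, and in that case (5) describes the effect of batching. We do not treat minimum-norm interpolation for $n<d$ or data with fewer than four moments. Finding the best design over all $N$, and learning it from data, are natural next problems.

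## Appendix A. Proof of Theorems 1 and 2: common part

Throughout, $d$ is large and $n\asymp d$. We use symmetrization, contraction, and the Azuma and bounded differences inequalities in their standard forms (Boucheron et al., 2013). We use the Efron–Stein inequality in the form $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$, where $Z_i$ does not depend on sample $i$.

Put $u_i=(n\Gamma)^{-1/2}\hat x_i$, and multiply $\Lambda$ and $M$ by $(n\Gamma)^{-1/2}$ on both sides, keeping their names. Then (1) holds with $u_i$ in place of $\hat x_i$. Item 2 and Minkowski's inequality give, for every deterministic matrix $A$,
$$\sum_i\mathbb Eu_iu_i^T=I,\qquad\|Au_i\|_{L^p}^2\le K\|A\|_F^2/n.\tag{7}$$
For fixed $\epsilon$ and $\operatorname{rank}P\ge\epsilon d$, item 3 and Markov's inequality give
$$\mathbb P\big(\|Pu_i\|^2\ge\delta(\epsilon)/K,\ \ \|u_i\|^2\le K^2/\epsilon\big)\ge1-2\epsilon.\tag{8}$$

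**Lemma 2.** *Let $S_J=\Lambda+\sum_{i\notin J}u_iu_i^T$. There is a constant $c_0>0$ such that $\mathbb P(S_J\succeq c_0I)\ge1-Ce^{-cn}$ whenever $|J|\le2$.*

*Proof.* The claim is immediate if $\Lambda\succeq I/K$, so assume $n\ge(1+1/K)d$. Set $\theta=1/(10K)$. Then $(1-4\theta)n\ge(1+\theta)d$.

Select each index independently with probability $\theta$. By the matrix Chernoff bound (Tropp, 2012), the selected matrices $\mathbb Eu_iu_i^T\preceq(K/n)I$ sum to at least $\theta I/2$, except with probability $de^{-\theta n/(8K)}$. So there is a deterministic set $I_2$, disjoint from $J$, with
$$|I_2|\le2\theta n,\qquad\sum_{i\in I_2}\mathbb Eu_iu_i^T\succeq\theta I/3.$$
Let $I_1$ be the complement of $I_2\cup J$. Fix $R=K\sqrt{6/\theta}$, $\beta=\theta/(6R)$ and $\epsilon=\min\{\theta/2,(\beta/16)^2\}$.

*First stage.* Starting from $A=0$, go through $i\in I_1$ and add $u_iu_i^T$ to $A$ if $\|u_i\|^2\le K^2/\epsilon$. Let $P$ be the spectral projection of the current $A$ onto $[0,\tau]$, for a small constant $\tau$. Its rank never increases.

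Call a step successful if $\operatorname{rank}P<\epsilon d$ before the step, or if the event in (8) occurs. Each step succeeds with conditional probability at least $1-\theta$. By Azuma's inequality, with probability $1-e^{-cn}$ there are at least $(1-4\theta)n\ge(1+\theta)d$ successes.

Suppose that this happens and the final rank is at least $\epsilon d$. Then each success multiplies $\det(I+A/\tau)$ by $1+u_i^T(A+\tau I)^{-1}u_i\ge1+\delta(\epsilon)/(2K\tau)$, and no step decreases it. By the AM–GM inequality, the final determinant is at most $(1+K^3/(\epsilon\tau))^d$. Hence
$$\Big(1+\frac{\delta(\epsilon)}{2K\tau}\Big)^{1+\theta}\le1+\frac{K^3}{\epsilon\tau}.$$
This is false for small $\tau$. So, with probability $1-e^{-cn}$, the final $P$ has rank below $\epsilon d$. Also $S_J\succeq\tau(I-P)$.

*Second stage.* Condition on such an outcome. A unit vector with $\|(I-P)a\|^2>\epsilon$ has $a^TS_Ja\ge\tau\epsilon$. Let $\mathcal A$ be the set of the other unit vectors, and put
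$$Z_a=\frac1n\sum_{i\in I_2}\min\{\sqrt n\,|a^Tu_i|,R\}.$$
The inequality $t^2\le R\min\{|t|,R\}+t^4/R^2$ and (7) give $\mathbb EZ_a\ge\beta$.

Let $\zeta=\sum_{i\in I_2}\pm u_i$, with independent random signs, so that $\mathbb E\zeta\zeta^T\preceq I$. Symmetrization and contraction give
$$\mathbb E\sup_{a\in\mathcal A}(\mathbb EZ_a-Z_a)\le\frac2{\sqrt n}\big(\mathbb E\|P\zeta\|+\sqrt\epsilon\,\mathbb E\|\zeta\|\big)\le4\sqrt\epsilon\le\beta/4.$$
By bounded differences, $\inf_{\mathcal A}Z_a\ge\beta/2$ with probability $1-e^{-cn}$. Since $a^TS_Ja\ge Z_a^2$, the lemma follows. ∎

The next lemma will be applied with $H_i=u_iu_i^T$ and with $H_i=\mathbb Eu_iu_i^T$.

**Lemma 3.** *Let $H_i\succeq0$ be random matrices with $\sum_i\mathbb EH_i=I$ and $\|a^TH_ia\|_{L^2}\le K\|a\|^2/n$. For $M\succ0$ define*
$$\omega_i(M)=(1+\operatorname{Tr}H_iM^{-1})^{-1},\qquad\Psi(M)=\Lambda+\sum_i\mathbb E[\omega_i(M)H_i].$$
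*The constants below may also depend on $b\ge1$.*

*(a) The map $\Psi$ has at most one fixed point. If $I/b\preceq M_0\preceq bI$ and $\|\Psi(M_0)-M_0\|\le\eta\le c$, then it has a fixed point $M$ with $\|M-M_0\|\le C\eta$.*

*(b) At a fixed point with $I/b\preceq M\preceq bI$, define on symmetric matrices*
$$\Phi(A)=M^{-1}\sum_i\mathbb E\big[\omega_i^2\langle H_i,A\rangle H_i\big]M^{-1}.$$
*Then $(\mathrm{Id}-\Phi)^{-1}$ exists, preserves the semidefinite order, and has norm at most $C$ with respect to both $\|\cdot\|$ and $\|\cdot\|_F$.*

*Proof.* Let $q_i=\operatorname{Tr}H_iM^{-1}$ and $\Xi(M)=\sum_i\mathbb E[\omega_i^2H_i]$. We have $\|q_i\|_{L^2}\le K^2\|M^{-1}\|$. For a unit vector $a$, Jensen's inequality with weights $a^TH_ia$ gives
$$a^T\Xi(M)a\ge\Big(1+\sum_i\mathbb E[q_i\,a^TH_ia]\Big)^{-2}\ge(1+K^3\|M^{-1}\|)^{-2}.\tag{9}$$

(a) The map $\Psi$ is continuous and order-preserving. For $s\ge1$ and $q\ge0$ we have $\frac s{1+q}-\frac1{1+q/s}\ge\frac{s-1}{(1+q)^2}$. Therefore
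$$\Psi(sM)\preceq s\Psi(M)-(s-1)\Xi(M).\tag{10}$$
Let $M,M'$ be fixed points, and let $s$ be minimal with $M'\preceq sM$. If $s>1$, then $M'\preceq\Psi(sM)\prec sM$, a contradiction. By symmetry, $M=M'$.

For existence, take $s=1+2\eta(1+2bK^3)^2\le2$. By (9) and (10), $\Psi(sM_0)\preceq sM_0$ and $\Psi(M_0/s)\succeq M_0/s$. The iterates of $\Psi$ starting at $M_0/s$ thus increase to a fixed point below $sM_0$.

(b) Put $B_i=\omega_iM^{-1/2}H_iM^{-1/2}$. The map $A\mapsto M^{1/2}AM^{1/2}$ conjugates $\Phi$ to
$$\mathcal L(A)=\sum_i\mathbb E[\langle B_i,A\rangle B_i].$$
Since $\operatorname{Tr}B_i=1-\omega_i$ and $\sum_i\mathbb EB_i\preceq I$, (9) gives
$$\mathcal L(I)\preceq I-M^{-1/2}\Xi(M)M^{-1/2}\preceq(1-c)I.$$
As $\mathcal L$ preserves order, it contracts the operator norm by $1-c$. It is also self-adjoint, and Cauchy–Schwarz gives
$$0\le\langle A,\mathcal L(A)\rangle\le\langle A^2,\mathcal L(I)\rangle\le(1-c)\|A\|_F^2.$$
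Summing the Neumann series proves (b). ∎

Let $\mathcal G=\{S_\emptyset\succeq c_0I\}$ and $\mathcal G_i=\{S_{\{i\}}\succeq c_0I\}\subset\mathcal G$. Let $Q=S_\emptyset^{-1}$ on $\mathcal G$ and $Q_i=S_{\{i\}}^{-1}$ on $\mathcal G_i$, and set them to zero elsewhere. Define
$$\hat\omega_i=(1+u_i^TQ_iu_i)^{-1},\qquad\hat v_i=\hat\omega_iQ_iu_i.$$
Then $\|Q\|,\|Q_i\|,\|\hat v_i\|\le C$. On $\mathcal G_i$, the Sherman–Morrison formula gives $Q=Q_i-\hat\omega_iQ_iu_iu_i^TQ_i$ and $Qu_i=\hat v_i$.

The events $\mathcal G_i^c$ are negligible in the following sense. Let $\Theta=1+\sum_j\xi_j$, where $\xi_j\ge0$ depends only on sample $j$ and $\mathbb E\xi_j^2\le C$. For each $j$, the event $\mathcal G_i^c$ is contained in $\{S_{\{i,j\}}\not\succeq c_0I\}$, which is independent of $\xi_j$. Since $\Theta^2\le(n+1)(1+\sum_j\xi_j^2)$, Lemma 2 gives
$$\mathbb E\big[\Theta^2\mathbf 1_{\mathcal G_i^c}\big]\le Ce^{-cn}.\tag{11}$$

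**Lemma 4.** *Equation (1) has a unique solution, and $cI\preceq M\preceq CI$. With $v_i=\omega_iM^{-1}u_i$, every deterministic $A$ satisfies*
$$\|\hat\omega_i-\omega_i\|_{L^2}\le Cn^{-1/2},\qquad\|\hat\omega_iu_i^TA\hat v_i-\omega_iu_i^TAv_i\|_{L^2}\le C\|A\|_F/n.\tag{12}$$

*Proof.* Let $a,b$ be unit vectors. Conditioning on $Q_i$ and using (7) gives $\|a^T(Q-Q_i)b\|_{L^2}\le C/n$. With $\bar Q=\mathbb EQ$, Efron–Stein then yields
$$\|a^T(Q_i-\bar Q)b\|_{L^2}\le Cn^{-1/2}.\tag{13}$$
Also $\mathbb P(\mathcal G)^2\le\mathbb E[a^TQa]\,\mathbb E[a^TS_\emptyset a]$, so $cI\preceq\bar Q\preceq CI$.

Put $\omega_i^0=(1+u_i^T\bar Qu_i)^{-1}$. Then $|\hat\omega_i-\omega_i^0|\le\omega_i^0|u_i^T(Q_i-\bar Q)u_i|$. Given sample $i$, this has $L^2$ norm at most $C\omega_i^0\|u_i\|^2n^{-1/2}\le Cn^{-1/2}$.

Take expectations in $S_\emptyset Q=\mathbf 1_{\mathcal G}I$. By (11) and $\|(a^Tu_i)(u_i^TQ_ib)\|_{L^2}\le C/n$,
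$$a^Tb=a^T\Lambda\bar Qb+\sum_i\mathbb E\big[\hat\omega_i(a^Tu_i)(u_i^TQ_ib)\big]+O(e^{-cn})=a^T\Psi(\bar Q^{-1})\bar Qb+O(n^{-1/2}).$$
Lemma 3(a) now gives the fixed point $M$, with $\|M^{-1}-\bar Q\|\le Cn^{-1/2}$.

Thus (13) holds with $M^{-1}$ in place of $\bar Q$. As before, the $L^2$ norm of $\hat\omega_i-\omega_i$ given sample $i$ is at most $Cn^{-1/2}$. The second difference in (12) equals
$$(\hat\omega_i-\omega_i)\,u_i^TA(\hat v_i+v_i)+\omega_i\hat\omega_i\,u_i^TA(Q_i-M^{-1})u_i.$$
The quantities $\|\hat v_i\|$, $\|v_i\|$ and $\omega_i\|u_i\|$ are bounded. So, given sample $i$, this has $L^2$ norm at most $C\|A^Tu_i\|n^{-1/2}$. Now apply (7). ∎

### A.1 End of the proof of Theorem 1

Lemmas 3 and 4 give existence and uniqueness for (1)–(3). In the original coordinates, (1) and (2) imply $\Lambda\bar W=\sum_i\mathbb E[\omega_i\hat x_ir_i^T]$.

Let $\sigma^2=\frac1n\sum_i\mathbb E\|r_i\|^2$. If $\sigma=0$, then $V=0$ and $W_{\rm lsq}=\bar W$ on $\mathcal G$, and we are done. Otherwise set $y_i=r_i/(\sigma\sqrt n)$. By item 2,
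$$\sum_i\mathbb E\|y_i\|^2=1,\qquad\|y_i\|_{L^p}^2\le K/n.$$
Replace $V$ by $\sigma^{-2}\Gamma^{1/2}V\Gamma^{1/2}$ and $T$ by $\sigma^2\Gamma^{-1/2}T\Gamma^{-1/2}$. This preserves $\operatorname{Tr}TV$ and gives $\operatorname{Tr}T=\varrho\|T\|$. Equation (3) becomes
$$V=V_0+\Phi(V),\qquad V_0=M^{-1}\sum_i\mathbb E\big[\omega_i^2\|y_i\|^2u_iu_i^T\big]M^{-1}.$$

Let $M_i=\mathbb E[\omega_iu_iu_i^T]$, $F_i=\mathbb E[\omega_iu_iy_i^T]$ and $F=\sum_iF_i$. By (7) and duality, $\|M_i\|,\|F_i\|_F\le K/n$. Define
$$\Delta=Q\Big(\sum_ju_jy_j^T-F\Big),\qquad\Delta_i=Q_i\Big(\sum_{j\ne i}u_jy_j^T-F\Big),\qquad e_i=y_i-\Delta_i^Tu_i.$$
On $\mathcal G$ we have $\Delta=\Gamma^{1/2}(W_{\rm lsq}-\bar W)/\sigma$. Consequently, on $\mathcal G$,
$$\mathcal E(W_{\rm lsq})=\mathcal E(\bar W)+2\langle B,\Delta\rangle+\langle\Delta,T\Delta\rangle\tag{14}$$
for a deterministic $B$. This quadratic is nonnegative for every value of $\Delta$, so $\|B\|_F^2\le\|T\|\mathcal E(\bar W)\le\|T\|f$.

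The normal equations and the Sherman–Morrison formula give
$$\Lambda\Delta+F=\sum_iu_i(y_i-\Delta^Tu_i)^T\quad\text{on }\mathcal G,\tag{15}$$
$$\Delta=\Delta_i+\hat v_ie_i^T,\qquad y_i-\Delta^Tu_i=\hat\omega_ie_i\quad\text{on }\mathcal G_i.\tag{16}$$

Let $Z=\sum_j\|y_j\|^2$, so that $\mathbb EZ=1$ and $\operatorname{Var}Z\le K^2/n$. Since $Q(\sum_ju_ju_j^T)Q\preceq Q$, we have $\|\Delta\|_F^2\le C(1+Z)$. Likewise $D_i:=1+\|\Delta_i\|_F^2\le C(1+Z)$. Write $\mathbb E_i$ for expectation over sample $i$ alone. Then
$$(\mathbb E_i\|e_i\|^p)^{2/p}\le CD_i/n,\qquad\mathbb ED_i^2\le C.\tag{17}$$

Whenever we use (16) below, the integrand on $\mathcal G_i^c$ is at most $C\Theta^2$ times the norms of the test matrices, where $\Theta=1+\sum_j(\|u_j\|^2+\|y_j\|^2)$. By (11), these contributions are absorbed in the stated errors.

**Step 1: the mean.** By (7), (16) and (17), every deterministic $A$ satisfies
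$$\|A(\Delta-\Delta_i)\|_{L^2}+\|\langle A,\Delta-\Delta_i\rangle\|_{L^2}\le C\|A\|_F/n.\tag{18}$$
Let $\|A\|_F=1$. Pair (15) with $A$ and take expectations. Using (12) and $\|u_i^TAe_i\|_{L^2}\le C/n$,
$$\langle A,\Lambda\mathbb E\Delta+F\rangle=\sum_i\mathbb E[\omega_iu_i^TAe_i]+O(n^{-1/2})=\sum_i\langle A,F_i-M_i\mathbb E\Delta_i\rangle+O(n^{-1/2}).$$
By (18), replacing each $\mathbb E\Delta_i$ by $\mathbb E\Delta$ costs $O(1/n)$ in total. Hence $\|M\mathbb E\Delta\|_F\le Cn^{-1/2}$.

Together with (18) and Efron–Stein, this gives, for every $A$,
$$\mathbb E\langle A,\Delta\rangle^2+\mathbb E\|A\Delta_i\|_F^2+\mathbb E\big[D_i\|A\Delta_i\|_F^2\big]\le C\|A\|_F^2/n.\tag{19}$$
For the third term, use $D_i\le C$ on $\{Z\le2\}$, and $D_i\|A\Delta_i\|_F^2\le C\|A\|^2(Z-1)^2$ on $\{Z>2\}$.

**Step 2: the second moment.** Let $\Omega=\mathbb E\Delta\Delta^T$ and $\Omega_i=\mathbb E\Delta_i\Delta_i^T$. By (18) and duality, $\|\Omega-\Omega_i\|_F\le C/n$.

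Let $\|A\|_F=1$ and pair (15) with $A\Delta$. By (16),
$$\langle\Lambda A,\Omega\rangle+\langle A\mathbb E\Delta,F\rangle=\sum_i\mathbb E\big[\hat\omega_iu_i^TA\Delta_ie_i\big]+\sum_i\mathbb E\big[\hat\omega_i(u_i^TA\hat v_i)\|e_i\|^2\big]+O(e^{-cn}).$$

In the first sum, (7), (17) and (19) give $\|u_i^TA\Delta_ie_i\|_{L^2}\le Cn^{-3/2}$. By (12), replacing $\hat\omega_i$ by $\omega_i$ costs $O(n^{-2})$ per term. The resulting term is
$$\langle A\mathbb E\Delta_i,F_i\rangle-\langle M_iA,\Omega_i\rangle=\langle A\mathbb E\Delta,F_i\rangle-\langle M_iA,\Omega\rangle+O(n^{-2}).$$

In the second sum, (12) and (17) let us replace $\hat\omega_iu_i^TA\hat v_i$ by $\omega_iu_i^TAv_i$, again at cost $O(n^{-2})$ per term. The new factor depends only on sample $i$ and has $L^2$ norm $O(n^{-1/2})$. Given sample $i$, the mean of $\|e_i\|^2$ is
$$\|y_i\|^2-2u_i^T(\mathbb E\Delta_i)y_i+u_i^T\Omega_iu_i.$$
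This differs from $\|y_i\|^2+u_i^T\Omega u_i$ by $O(n^{-3/2})$ in $L^2$, because $\|\mathbb E\Delta_i\|_F\le Cn^{-1/2}$ and $\|\Omega-\Omega_i\|_F\le C/n$.

After summing over $i$, the terms containing $F$ cancel and we obtain
$$\langle A,M\Omega\rangle=\langle A,M(V_0+\Phi(\Omega))\rangle+O(1/n).$$
By Lemma 3(b), $\|\Omega-V\|_F\le C/n$. Therefore $|\operatorname{Tr}T(\Omega-V)|\le C\|T\|\sqrt\varrho/n$.

**Step 3: concentration.** On $\mathcal G_i$,
$$\langle\Delta,T\Delta\rangle-\langle\Delta_i,T\Delta_i\rangle=2\hat v_i^TT\Delta_ie_i+(\hat v_i^TT\hat v_i)\|e_i\|^2.$$
By (7), (17) and (19), the first term has second moment at most $C\|T\|_F^2/n^3$. Since $\|\hat v_i\|\le C$, the second has second moment at most $C\|T\|^2/n^2$. For $p=6$, conditional Hölder improves the latter bound to
$$C\|T\|\,\mathbb E\big[\|T^{1/2}Q_iu_i\|^2\|e_i\|^4\big]\le C\|T\|\operatorname{Tr}T/n^3.$$
By Efron–Stein, the standard deviation of $\langle\Delta,T\Delta\rangle$ is at most $C\|T\|/\sqrt n$ for $p=4$, and at most $C\|T\|\sqrt\varrho/n$ for $p=6$.

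**Step 4: the size of $f$.** We claim that $cI/n\preceq V\preceq CI/n$. The upper bound follows from $\|V_0\|\le C/n$ and Lemma 3(b).

For the lower bound, let $\xi_i\ge0$ satisfy $\sum_i\mathbb E\xi_i=1$ and $\|\xi_i\|_{L^2}\le K/n$. Let $P$ be a projection of rank at least $\beta d$, and apply (8) with $\epsilon=\min\{\beta,1/(8K^2)\}$. By Cauchy–Schwarz, the exceptional events carry at most $K\sqrt{2\epsilon}\le1/2$ of the mass $\sum_i\mathbb E\xi_i$. Hence
$$\sum_i\mathbb E\big[\omega_i^2\xi_i\|Pu_i\|^2\big]\ge c(\beta).$$

Taking $\xi_i=\|y_i\|^2$ and $P=I$ gives $\operatorname{Tr}V\ge\operatorname{Tr}V_0\ge c$. Together with $\|V\|\le C/n$, this implies $V\succeq cP/n$ for a projection $P$ of rank at least $cd$. Now take this $P$ and $\xi_i=(a^Tu_i)^2$, with $\|a\|=1$. We get
$$a^TMVMa\ge\sum_i\mathbb E\big[\omega_i^2\xi_i\,u_i^TVu_i\big]\ge c/n.$$
This proves the claim, and hence $\|T\|\le Cnf/\varrho$.

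**Conclusion.** By (19), $\|\langle B,\Delta\rangle\|_{L^2}\le C\sqrt{\|T\|f/n}\le Cf/\sqrt\varrho$. By Step 4, the errors from Steps 2 and 3 satisfy
$$\|T\|\sqrt\varrho/n\le Cf/\sqrt\varrho,\qquad\|T\|/\sqrt n\le Cf\sqrt d/\varrho.$$
Insert these bounds into (14), and note that $\varrho^{-1/2}\le\sqrt d/\varrho$. ∎

### A.2 End of the proof of Theorem 2

**Part (a).** Normalize (4) in the same way, and write $w_i=w_t$ for $i$ in batch $t$. Let $H_i=\mathbb Eu_iu_i^T$. For symmetric $A$, put $\xi_i(A)=u_i^TAu_i-\langle H_i,A\rangle$.

We can write $u_i=Rg_i+R'h_i$, with $h_i$ an independent standard Gaussian and $\|R\|^2,\|R'\|^2\le K/n$. The mixed part and the centered Gaussian part of $\xi_i(A)$ have $L^2$ norm at most $C\|A\|_F/n$. Every matrix between $0$ and $I$ is a convex combination of projections. With $\chi'=\chi+d^{-1/2}$, it follows that
$$\|\xi_i(A)\|_{L^2}\le C\sqrt{1+\psi}\,\|A\|_F/n,\qquad\|\xi_i(A)\|_{L^1}\le C\chi'\|A\|.$$

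Also $|\omega_i\xi_i(A)|\le C\|A\|$, and (7) bounds $\|\xi_i(A)\|_{L^2}$ by $C/n$ times the nuclear norm of $A$. Split the spectrum of $A$ at absolute value $\tau\|A\|_F/\sqrt n$. The large part has nuclear norm at most $\sqrt n\|A\|_F/\tau$. For the small part, interpolate between $L^1$ and $L^\infty$. This gives
$$\|\omega_i\xi_i(A)\|_{L^2}\le C(\tau^{-1}+\tau\sqrt{\chi'})\|A\|_F/\sqrt n.$$
Choosing $\tau=\chi'^{-1/4}$ and comparing with the bound in terms of $\psi$, we obtain
$$\|\omega_i\xi_i(A)\|_{L^2}\le C\varphi\|A\|_F/\sqrt n.$$

Taking $A=M^{-1}$ shows that $\omega_i$ is within $C\varphi$ of $(1+\operatorname{Tr}H_iM^{-1})^{-1}$ in $L^2$. By (7), $M$ therefore solves the first equation of (4) up to $C\varphi$ in operator norm. Lemma 3 gives a unique solution of (4), with
$$\|M_G-M\|\le C\varphi,\qquad\|\omega_i-w_i\|_{L^2}\le C\varphi.$$

The matrix $D=\Gamma^{1/2}(W_G-\bar W)/\sigma$ equals $M_G^{-1}\sum_i\mathbb E[(w_i-\omega_i)u_iy_i^T]$, so $\|D\|_F\le C\varphi$. The expansion (14), with $D$ in place of $\Delta$, gives
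$$|\mathcal E(W_G)-\mathcal E(\bar W)|\le C\varphi\sqrt{\|T\|f}+C\varphi^2\|T\|\le Cf\varphi\sqrt{d/\varrho}.$$

Next, let $\ell_i=\|y_i\|^2+u_i^TVu_i$ and $\ell_i'=\mathbb E\|y_i-D^Tu_i\|^2+\langle H_i,V\rangle$. Then $\|\ell_i\|_{L^2}\le C/n$ and $|\mathbb E\ell_i-\ell_i'|\le C\varphi/n$. For symmetric $A$ with $\|A\|_F=1$, we have $|\langle H_i,A\rangle|\le C/\sqrt n$ and
$$\|\omega_i^2u_i^TAu_i-w_i^2\langle H_i,A\rangle\|_{L^2}\le C\varphi/\sqrt n.$$
Pair (3) with $A$ and use $\|V\|_F\le C/\sqrt n$. This yields
$$\Big\|M_GVM_G-\sum_iw_i^2\ell_i'H_i\Big\|_F\le C\varphi/\sqrt n.$$
Lemma 3(b) gives $\|V-V_G\|_F\le C\varphi/\sqrt n$. Finally,
$$|\operatorname{Tr}T(V-V_G)|\le C\varphi\|T\|\sqrt{\varrho/n}\le Cf\varphi\sqrt{d/\varrho}.$$

**Part (b).** We work in the original coordinates. Pass to a subsequence on which projections $P$ of rank $k$ satisfy $\mathbb E|\|Pg\|^2-k|\ge\chi_0d$, with $\chi_0>0$. Then $k\ge\chi_0d/2$.

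For fixed $s$, Lemma 1(i) applies, and $T=\Gamma$. In this part, $c,C$ depend only on $L,\kappa,\chi_0$, while $C_s$ may also depend on $s$. With $w=1-d/n$,
$$f_G=\frac{ks+(d-k)s^2}{w(1+s)}\le\frac{ks}w(1+Cs).$$

*A gap in Jensen's inequality.* Put $q=\hat x^TM^{-1}\hat x$ and $\omega=1/(1+q)$. Multiplying (1) by $M^{-1}$ and taking traces gives $\mathbb E\omega=w$. Hence
$$\gamma:=1+\operatorname{Tr}\Gamma M^{-1}-\frac1w=\frac1{w^2}\,\mathbb E\frac{(\omega-w)^2}\omega\ge0.$$
It follows that $\|\omega-w\|_{L^2}\le\sqrt\gamma$. Cauchy–Schwarz also gives $\mathbb E|q-\frac d{n-d}|\le\sqrt{\gamma(\gamma+1/w)}$.

Let $\tilde u=\Gamma^{-1/2}\hat x$. Its unit marginals have $L^4$ norm at most $L+2$, so (1) gives $\|n^{-1}\Gamma^{-1/2}M\Gamma^{-1/2}-wI\|\le C\sqrt\gamma$. If $\gamma\le c$, then $|(n-d)q-\|\tilde u\|^2|\le C\sqrt\gamma\|\tilde u\|^2$, and consequently
$$\mathbb E\big|\|\tilde u\|^2-d\big|\le C\sqrt\gamma\,d.$$
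On the other hand, with $h$ standard Gaussian,
$$\sqrt{1+s}\;\tilde u=Pg+(I-P)h+\sqrt s\,\big(Ph+(I-P)g\big).$$
Thus $\mathbb E|\|\tilde u\|^2-d|\ge\chi_0d-C\sqrt s\,d-C\sqrt d$. For small $s$ and large $d$, we conclude that $\gamma\ge c_1>0$, with $c_1$ independent of $s$.

*A lower bound on $f$.* Let $\rho=s\|\bar W\|_F^2\le\mathcal E(\bar W)$. Lemma 4 and (2) give $\|\bar W\|\le C_s$. Expanding $r=(I-\bar W)^Tx-\bar W^Tz$ shows that $\|r\|^2\ge\rho-\zeta$, where
$$\zeta=2|x^T(I-\bar W)\bar W^Tz|+\big|\|\bar W^Tz\|^2-\rho\big|,\qquad\|\zeta\|_{L^2}\le C_s\sqrt d.$$

By Lemma 3(b), the solution of (3) is linear and monotone in the source term $\|r\|^2$. The source $1$ gives the solution $M^{-1}$. The source $\zeta$ gives a solution of operator norm at most $C_sd^{-1/2}$. Therefore
$$f\ge\rho\,(1+\operatorname{Tr}\Gamma M^{-1})-C_s\sqrt d\ge\rho\,(1/w+c_1)-C_s\sqrt d.$$

For those $d$ with $f\ge2f_G$ there is nothing to prove. For the others, $\|P(\bar W-I)\|_F^2\le f\le Cks$, so $\rho\ge ks(1-C\sqrt s)^2$. Hence
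$$\frac f{f_G}\ge\frac{(1-C\sqrt s)^2(1+wc_1)}{1+Cs}-o(1).$$
For a small fixed $s$, this stays above a constant greater than $1$. ∎

### A.3 Proof of Lemma 1

Item 2 follows from the bound on $\Sigma_t$ and
$$\|a^T\hat x_i+b^Tx_i\|_{L^p}\le L\|\Sigma^{1/2}(a+b)\|+2\|\Sigma_t^{1/2}a\|.$$

For item 3, let $\operatorname{rank}P\ge\epsilon d$. In case (i), $\|P\Gamma^{-1/2}z_i\|^2$ has mean at least $(\epsilon-o(1))d/L$ and variance $O(d)$. It is therefore below $\epsilon d/(2L)$ with probability $o(1)$. Translating a centered Gaussian cannot increase the probability of a centered ball (Anderson, 1955), so the same holds for $\|P\Gamma^{-1/2}\hat x_i\|^2$.

In case (ii), $\|P\Gamma^{-1/2}\hat x_i\|^2$ has mean at least $(\epsilon-o(1))d/L$. Its mean absolute deviation is $O(\chi d+\sqrt d)=o(d)$, by the $L^1$ bound at the start of A.2, which does not use item 3. Markov's inequality completes the proof. ∎

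## Appendix B. Proof of Theorem 3

Since $n>d$ and all $\Gamma_t\succ0$, the function
$$R\mapsto\sum_tn_t\log(1+\operatorname{Tr}\Gamma_tR)-\log\det R$$
has compact sublevel sets on $\{R\succ0\}$. The inverse of a minimizer solves the first equation of (4). Lemma 3, with $K$ and $b$ large enough for the given design, gives uniqueness of $M_G$ and existence and uniqueness of $V_G$. We drop the subscript $G$ from these matrices and from $W_G$.

Multiplying the first equation by $M^{-1}$ and taking traces gives $\sum_tn_tw_t=n-d$. Thus $M=(n-d)\Gamma_*$ and $W=\Gamma_*^{-1}\Sigma$. These are also the matrices of the single batch $\Sigma_*$.

Put $B_t=w_tM^{-1/2}\Gamma_tM^{-1/2}$ and
$$\mathcal L(A)=\sum_tn_t\langle B_t,A\rangle B_t,\qquad\mathcal L_1(A)=\frac{\operatorname{Tr}A}nI,\qquad\mathcal D=(\mathrm{Id}-\mathcal L)^{-1}-(\mathrm{Id}-\mathcal L_1)^{-1}.\tag{20}$$
For a single batch, $\mathcal L=\mathcal L_1$. In general $\sum_tn_tB_t=I$, so Cauchy–Schwarz gives $\mathcal L_1\preceq\mathcal L$ as self-adjoint operators. The proof of Lemma 3(b) gives $\mathcal L\prec\mathrm{Id}$. Hence $\mathcal D\succeq0$.

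Let $a=\operatorname{Tr}\Sigma-2\operatorname{Tr}\Sigma W$, so that $\sigma_t^2=a+\operatorname{Tr}\Gamma_tWW^T$. Let $U=M^{1/2}(WW^T+V)M^{1/2}$. We have $M^{1/2}WW^TM^{1/2}=(n-d)Y_*$ and $\sum_tn_tw_tB_t=I-\mathcal L(I)$. The equation for $V$ therefore reads
$$(\mathrm{Id}-\mathcal L)(U-aI)=(n-d)Y_*.$$
It follows that
$$f_G=a+\frac{\langle T_*,U\rangle}{n-d}=a\Big(1+\frac{\operatorname{Tr}T_*}{n-d}\Big)+\big\langle T_*,(\mathrm{Id}-\mathcal L)^{-1}Y_*\big\rangle.$$
Subtracting the same identity for the single batch $\Sigma_*$ proves (5).

**(a)** Here $T_*$ is a positive multiple of $Y_*$, and $\mathcal D\succeq0$.

**(b)** For a small symmetric $H$, take two batches of size $n/2$ with
$$\Sigma_\pm=\frac{\Gamma_1^{1/2}(I\pm H)\Gamma_1^{1/2}}{1\mp\operatorname{Tr}H/(n-d)}-\Sigma\succ0.$$
Substitution shows that $M=(n-d)\Gamma_1$ solves the first equation of (4), with $w_\pm=(n-d\mp\operatorname{Tr}H)/n$ and $B_\pm=(I\pm H)/n$. Thus $\Sigma_*=\Sigma_1$ and $\mathcal L=\mathcal L_1+\frac1n\langle H,\cdot\rangle H$.

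With $H'=(\mathrm{Id}-\mathcal L_1)^{-1}H$, the Sherman–Morrison formula gives
$$f_G-f_1(\Sigma_1)=\frac{\langle T_*,H'\rangle\langle Y_*,H'\rangle}{n-\langle H,H'\rangle}.\tag{21}$$
Choose $H'$ to be a small positive multiple of $T_*/\|T_*\|_F-Y_*/\|Y_*\|_F$. Since $T_*$ and $Y_*$ are not proportional, $\langle T_*,H'\rangle>0>\langle Y_*,H'\rangle$. So (21) is negative.

**(c)** In the variable $R=\Gamma_1^{-1}$,
$$f_1=\operatorname{Tr}\Sigma-2\operatorname{Tr}R\Sigma^2+\|T^{1/2}R\Sigma\|_F^2+\frac{\operatorname{Tr}(RT)\,(\operatorname{Tr}\Sigma-\operatorname{Tr}R\Sigma^2)}{n-d}.$$
This extends continuously to the compact set $0\preceq R\preceq\Sigma^{-1}$.

Average $R$ over conjugation by $I\otimes O$, with $O$ Haar distributed on the orthogonal group. This preserves the linear traces and does not increase the convex term. So the minimum is attained at some $R^0\otimes I_m$. On such matrices, $f_1/m$ does not depend on $m$.

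As $\kappa\to\infty$, the function $f_1/m$ converges uniformly to a strictly convex quadratic in $R^0$. Its minimizer $(\Sigma^0+\Sigma_z^0)^{-1}$ is an interior point. For large $\kappa$, the infimum of $f_1$ is therefore attained at $\Sigma_1^0\otimes I_m$, with $\Sigma_1^0\succ0$ independent of $m$.

Apply the construction of (b) at this point, with $H=H^0\otimes I_m$ for a fixed small $H^0$. Both $f_1$ and the negative quantity (21) are proportional to $m$. Hence $f_G/\inf f_1$ is a constant $\theta<1$. ∎
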